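# Lower bounds for the mixed finite element approximation of gradient constrained elliptic control problems without the Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For elliptic control problems with bounds on the control and on the gradient of the state, the lowest order Raviart–Thomas method has an error of order $h^{1/2}|\log h|^{1/2}$ under a Slater condition. We construct planar examples without this condition in which the solution is smooth and the discrete problems are strictly feasible for small $h$. For smooth coefficients, chosen in dependence on the quasi-uniformity constant, the method can fail to converge on uniformly refined meshes, and it can converge arbitrarily slowly. For analytic coefficients the error can exceed a power of $1/|\log h|$. Relaxing the gradient bound by $Ch|\log h|$, with $C$ large, always yields convergence. Relaxing it by $h^\gamma$ with $\gamma>1$ does not, and no relaxation yields a rate in general.

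**Mathematics Subject Classification (2020).** Primary 49M25; Secondary 65N30, 65N15.

**Keywords.** Gradient constraints, Slater condition, mixed finite elements, lower bounds, locking.

## 1. Introduction

We study the optimal control of a linear elliptic equation when the control lies between two constants and the gradient of the state must not exceed a number $\delta$. If the zero control is not admissible, there is a smallest bound $\delta_*>0$ that can be met. The problem has a unique solution for every $\delta\ge\delta_*$, and the Slater condition says that the margin $\sigma=\delta-\delta_*$ is positive. Deckelnick, Günther and Hinze [6] discretize the state equation with the lowest order Raviart–Thomas element and constrain the element averages of the gradient. For $\sigma>0$ they bound the $L^2$ errors of control and state by $Ch^{1/2}|\log h|^{1/2}$. This is Theorem 3.8 in the report [7] of Deckelnick and Hinze.

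Our question is how far the hypothesis $\sigma>0$ can be weakened. One might hope that it suffices for the discrete problems to be strictly feasible, perhaps together with the existence of a Lagrange multiplier. Three planar examples with $\sigma=0$ show that this is false. In each of them the solution is smooth and the discrete problems are strictly feasible for small $h$.

- For certain smooth data the multiplier exists and is zero, but the discrete solutions stay away from the exact one (Theorem 4.3). The meshes need only satisfy a local transversality condition, which holds under uniform refinement.
- For other smooth data the method converges more slowly than any rate prescribed in advance (Theorem 4.5).
- For explicit analytic coefficients and a Lipschitz target the optimal control is constant, and the error is bounded below by a power of $1/|\log h|$ (Theorem 4.6).

The last two results hold on all quasi-uniform meshes and persist when the discrete gradient bound is relaxed. In the first two the data depend on the quasi-uniformity constant. The first construction also applies to problems that satisfy every hypothesis of [7]: a margin $\sigma=h^\gamma$ forces the error to zero if $\gamma<1$, but not if $\gamma>1$ (Corollary 4.4).

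We finish with some related work. First order conditions for gradient constraints are due to Casas and Fernández [4]. Error bounds without control constraints, where the Slater condition is automatic, are proved in [7, 10, 12], and a one-dimensional problem is analyzed in [2]. We know of no earlier lower bounds for this method in the case $\sigma=0$. That a convex program without a Slater point can contain hidden constraints is the basis of facial reduction [1]. Logarithmic error bounds occur for the exponential cone [11], and arbitrarily slow convergence is classical for ill-posed equations [15]. Non-convergence caused by the directions of mesh edges was found by Choné and Le Meur [5] for convexity constraints, and [16] gives a non-convergent discretization of a control constraint. Our Lemma 3.2 is a variant of the localized estimates of Schatz [13] and Demlow [8].

## 2. Mathematical setting

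Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a smooth bounded domain and
$$\mathcal Ay=-\operatorname{div}(A\nabla y)+a_0y .$$
The coefficients are smooth on $\bar\Omega$, the matrix $A$ is symmetric and positive definite, and $a_0\ge0$. We write $y=Su$ for the solution of $\mathcal Ay=u$ with zero boundary values. The norms of $L^2(\Omega)$ and $L^\infty(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. Given $\alpha,\delta>0$, $y_0\in L^2(\Omega)$ and $K=\{u\in L^\infty(\Omega)\mid a\le u\le b\}$, we consider case (I) of [7]:
$$\min_{u\in K}J(u)=\tfrac12\|Su-y_0\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to }\|\nabla Su\|_\infty\le\delta. \tag{2.1}$$
The set $S(K)$ is compact in $C^1(\bar\Omega)$, so we may define
$$\sigma:=\delta-\min_{u\in K}\|\nabla Su\|_\infty .$$
We always assume $\sigma\ge0$. Then (2.1) has a unique solution $u$. We call $\lambda\ge0$ a *multiplier* if
$$J'(u)(\tilde u-u)\ge-\lambda\big(\|\nabla S\tilde u\|_\infty-\delta\big)\qquad\forall\tilde u\in K. \tag{2.2}$$
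If $\sigma>0$, the total variation of the measure in [7, Theorem 2.1] is a multiplier.

**Lemma 2.1.** *If $\mathcal A=-\Delta$, a multiplier exists also for $\sigma=0$.*

*Proof.* Since $0\notin K$, we may assume $a>0$ by symmetry. The subharmonic function $|\nabla Sa|$ takes its maximum at some $x_0\in\partial\Omega$. Let $\mathcal P>0$ be the Poisson kernel with pole $x_0$. Then
$$\|\nabla S\tilde u\|_\infty\ge|\nabla S\tilde u(x_0)|=\|\nabla Sa\|_\infty+\int_\Omega\mathcal P\,(\tilde u-a)\qquad\forall\tilde u\in K.$$
Hence $\delta=\|\nabla Sa\|_\infty$ and $u\equiv a$. The function $J'(u)=\alpha a+S(Sa-y_0)$ is continuous on $\bar\Omega$ and positive near $\partial\Omega$. Thus $J'(u)\ge-\lambda\mathcal P$ for large $\lambda$, which gives (2.2). ∎

## 3. Finite element discretization

As in [7], $\mathcal T_h$ is a triangulation of $\bar\Omega$ of mesh size $h$ whose boundary elements may have one curved face. Each element contains a ball of radius $\kappa h$ and lies in a ball of radius $h/\kappa$, where $\kappa>0$ is fixed. All assertions refer to sufficiently small $h$.

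### 3.1. The mixed method and its relaxation

Let $\mathbf V_h\subset H(\operatorname{div},\Omega)$ consist of the fields which have the form $\mathbf c+c'x$, with $\mathbf c\in\mathbb R^d$ and $c'\in\mathbb R$, on each element. Let $Y_h$ be the space of piecewise constants and $P_h$ the $L^2$ projection onto it. The pair $\mathcal G_h(u)=(y_h,\mathbf v_h)\in Y_h\times\mathbf V_h$ is defined by
$$\int_\Omega A^{-1}\mathbf v_h\cdot\mathbf w_h+\int_\Omega y_h\operatorname{div}\mathbf w_h=0\qquad\forall\mathbf w_h\in\mathbf V_h, \tag{3.1}$$
$$\operatorname{div}\mathbf v_h=P_h(a_0y_h-u). \tag{3.2}$$
For $\varepsilon_h\in[0,1]$ we consider
$$\min_{u\in K}J_h(u)=\tfrac12\|y_h-y_0\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to }\|P_h(A^{-1}\mathbf v_h)\|_\infty\le\delta+\varepsilon_h . \tag{3.3}$$
The method of [6, 7] is the case $\varepsilon_h=0$. A control in $K$ is *strictly feasible* for (3.3) if the constraint holds with strict inequality. When (3.3) is feasible, $u_h$ denotes its unique solution.

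We use the estimates
$$\|Su-y_h\|\le Ch\|u\|,\qquad\|A\nabla Su-\mathbf v_h\|_\infty\le Ch|\log h|\,\|u\|_\infty \tag{3.4}$$
from [3] and [9, Corollary 3]; see also [7, Section 3.2]. Since $\nabla Su$ is log-Lipschitz for bounded $u$, there are constants $C$ and $C_*$ with
$$|J(u)-J_h(u)|\le Ch,\qquad\|\nabla Su-P_h(A^{-1}\mathbf v_h)\|_\infty\le C_*h|\log h|\qquad\forall u\in K. \tag{3.5}$$

The following upper bounds come from standard arguments. The examples will be measured against them.

**Theorem 3.1.** *Let $u$ solve (2.1).*

(a) *If $\varepsilon_h=0$ and $C_*h|\log h|\le\sigma\le1$, then $\|u-u_h\|^2\le Ch|\log h|/\sigma$, with $C$ independent of $\delta$.*

(b) *If $\varepsilon_h\to0$ and $u$ is the $L^2$ limit of controls that are feasible for (3.3), then $u_h\to u$ in $L^2(\Omega)$. This applies whenever $C_*h|\log h|\le\varepsilon_h\to0$.*

(c) *If $\varepsilon_h=C_*h|\log h|$ and a multiplier exists, then $\|u-u_h\|^2\le Ch|\log h|$.*

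*Proof.* (a) Choose $u_*\in K$ with $\|\nabla Su_*\|_\infty=\delta-\sigma$, and let $\theta=C_*h|\log h|/\sigma$. By (3.5), $(1-\theta)u+\theta u_*$ is feasible for (3.3), and $\tilde u=(1-\theta)u_h+\theta u_*$ is feasible for (2.1). Hence $\frac\alpha2\|\tilde u-u\|^2\le J(\tilde u)-J(u)\le C\theta$, while $\|\tilde u-u_h\|\le C\theta$.

(b) By (3.5), weak limit points of $(u_h)$ are feasible for (2.1), and $\limsup J(u_h)\le J(u)$. Thus $u_h\rightharpoonup u$ and $\|u_h\|\to\|u\|$. If $\varepsilon_h\ge C_*h|\log h|$, then $u$ itself is feasible for (3.3).

(c) Here $J(u_h)\le J(u)+Ch$. By (2.2) and (3.5),
$$\tfrac\alpha2\|u-u_h\|^2\le J(u_h)-J(u)-J'(u)(u_h-u)\le Ch+2\lambda C_*h|\log h|.\qquad∎$$

By (c) and Lemma 2.1, the relaxed method needs no Slater condition when $\mathcal A=-\Delta$.

### 3.2. Discrete feasibility in the plane

From now on $d=2$, the domain $\Omega$ is convex, and
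$$\alpha=1,\qquad a=2,\qquad b=4,\qquad\delta=1.$$
We write $\operatorname{curl}\varphi=(-\partial_2\varphi,\partial_1\varphi)$ and $\operatorname{rot}\mathbf w=\partial_1w_2-\partial_2w_1$. Let $\Omega'\Subset\Omega$ be open. A constant is *structural* if it depends only on $\Omega$, $\Omega'$, $\kappa$, the ellipticity of $A$, and bounds for finitely many derivatives of $A$.

Testing (3.1) with the basis function of an interior edge shows that $y_h$ jumps by at most $Ch\|\mathbf v_h\|_\infty$ across that edge. If $\mathbf v_h$ is bounded, it follows that $|y_h(x)-y_h(x')|\le C(|x-x'|+h)$. For a Lipschitz function $y$ with $\|y-y_h\|\le1$ this implies
$$\|y-y_h\|_\infty\le C\big(h+\|y-y_h\|^{1/2}\big). \tag{3.6}$$

For $\mathbf w\in H^1(\Omega)^2$ define $R_h\mathbf w\in\mathbf V_h$ by
$$\operatorname{div}R_h\mathbf w=P_h\operatorname{div}\mathbf w,\qquad\int_\Omega A^{-1}(\mathbf w-R_h\mathbf w)\cdot\mathbf z_h=0\quad\text{for all divergence free }\mathbf z_h\in\mathbf V_h .$$
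This operator reproduces constant fields and the field $x$. Comparison with the Raviart–Thomas interpolant gives
$$\|\mathbf w-R_h\mathbf w\|\le Ch\|\nabla\mathbf w\|. \tag{3.7}$$

**Lemma 3.2.** *There is a structural constant $C$ such that $|\mathbf w-R_h\mathbf w|\le C\,E_h(\mathbf w)$ a.e. in $\Omega'$ for all $\mathbf w\in C^3(\bar\Omega)^2$, where*
$$E_h(\mathbf w)(x):=h|\nabla\mathbf w(x)|+h^2|\log h|\,|\nabla^2\mathbf w(x)|+h^2\|\mathbf w\|_{C^3}.$$

*Proof.* We use the following special case of [14, Theorem 1.2], in which $C_0$ and $C$ are structural. Let $B=B_r(x)$, with $r\ge C_0h$, stay away from $\partial\Omega$. Suppose that $\varphi_h$ is continuous and piecewise linear, and that $\int A^{-1}\operatorname{curl}\varphi_h\cdot\operatorname{curl}\psi_h=0$ for all such functions $\psi_h$ supported in $B$. Then
$$\|\nabla\varphi_h\|_{L^\infty(B_{r/2}(x))}\le Cr^{-2}\|\varphi_h\|_{L^2(B)}. \tag{3.8}$$

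Fix $x\in\Omega'$, and assume first that $\mathbf w=0$ in $B_{2r}(x)\Subset\Omega$. Near $B$ the field $R_h\mathbf w$ is divergence free. It therefore equals $\operatorname{curl}\varphi_h$ with $\varphi_h$ as above, and we may take $\int_B\varphi_h=0$. Choose $\mathbf f\in H^1_0(B)^2$ with $\operatorname{rot}\mathbf f=\varphi_h$ in $B$ and $\|\nabla\mathbf f\|\le C\|\varphi_h\|_{L^2(B)}$. Write
$$\mathbf f=\nabla z+A^{-1}\mathbf g,\qquad z\in H^1_0(\Omega),\quad\operatorname{div}\mathbf g=0.$$
Elliptic regularity and Poincaré's inequality give $\|\mathbf g\|_{H^1}\le C\|\nabla\mathbf f\|$ and $\|\nabla z\|\le C\|\mathbf f\|\le Cr\|\nabla\mathbf f\|$. Moreover,
$$\begin{aligned}\|\varphi_h\|^2_{L^2(B)}&=\int_\Omega(\mathbf w-R_h\mathbf w)\cdot\mathbf f\\&=\int_\Omega A^{-1}(\mathbf w-R_h\mathbf w)\cdot(\mathbf g-R_h\mathbf g)-\int_\Omega(\operatorname{div}\mathbf w-P_h\operatorname{div}\mathbf w)(z-P_hz).\end{aligned}$$
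From (3.7) and (3.8) we obtain
$$|R_h\mathbf w(x)|\le Ch^2r^{-2}\big(\|\nabla\mathbf w\|+r\|\nabla^2\mathbf w\|\big). \tag{3.9}$$

For general $\mathbf w$ we may assume $\mathbf w(x)=0$. Let $r_j=2^jC_0h$ for $0\le j\le N$, where $r_N$ is comparable to, and at most, a tenth of $\operatorname{dist}(\Omega',\partial\Omega)$. Take standard cut-off functions $\vartheta_j$ equal to one in $B_{2r_j}(x)$ and supported in $B_{4r_j}(x)$, and split
$$\mathbf w=\vartheta_0\mathbf w+\sum_{j<N}(\vartheta_{j+1}-\vartheta_j)\mathbf w+(1-\vartheta_N)\mathbf w .$$
By (3.7) and an inverse estimate, the first term contributes at most $Ch\sup_{B_{4r_0}(x)}|\nabla\mathbf w|$ to the error at $x$. By (3.9), the last term contributes at most $Ch^2\|\mathbf w\|_{C^2}$, and the $j$th term of the sum at most
$$Ch^2\big(r_j^{-1}|\nabla\mathbf w(x)|+|\nabla^2\mathbf w(x)|+r_j\|\mathbf w\|_{C^3}\big).$$
Summation over $j$ completes the proof. ∎

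Two features of (3.3) now produce feasible controls. The flux $-x$, which belongs to the lower control bound, is reproduced exactly. In addition, averaging a non-constant gradient gains a margin of order $h^2$.

**Lemma 3.3.** *Given $c_0,L>0$, there are $c_1,C_1>0$, depending only on $c_0$, $L$ and structural quantities, such that the following holds for small $h$, uniformly in $y$. Let $y$ vanish on $\partial\Omega$, let $\|y\|_{C^4}\le L$, and put $\mathbf w=A\nabla y+x$. Assume that*

(i) *$2-h^3+C_1\sqrt h\,a_0\le\mathcal Ay\le3$ in $\Omega$;*

(ii) *$|\nabla y|\le1-c_0$ in $\Omega\setminus\Omega'$, and $|\nabla^2y|\ge c_0$ in $\Omega'$;*

(iii) *$|\nabla y|+C_1E_h(\mathbf w)\le1+c_1(h^2+\varepsilon_h)$ in $\Omega'$.*

*Then (3.3) has a strictly feasible control $\tilde u$ with $\|\tilde u-\mathcal Ay\|_\infty\le C\sqrt h$.*

*Proof.* Put $\mathbf v=A\nabla y$. Let $(y_h,\mathbf v_h)$ be the mixed approximation of $y$ for the operator without its zero order term. Then $\mathbf v_h=R_h\mathbf v$, so $\mathbf v-\mathbf v_h=\mathbf w-R_h\mathbf w$. By (3.4) and (3.6), $\|y-y_h\|_\infty\le C_1\sqrt h$ if $C_1$ is large. For the full operator we have
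$$(y_h,\mathbf v_h)=\mathcal G_h(u'),\qquad u':=\mathcal Ay+a_0(y_h-y)\ge2-h^3.$$

On elements not contained in $\Omega'$, (ii) and (3.4) give $|P_h(A^{-1}\mathbf v_h)|\le1-c_0/2$. On the other elements, (ii) and Taylor's formula give $P_h|\nabla y-P_h\nabla y|^2\ge ch^2$. For $c_1\le\frac12$ we conclude from (iii) that
$$|P_h\nabla y|^2\le P_h|\nabla y|^2-ch^2\le1+3c_1(h^2+\varepsilon_h)-C_1P_hE_h(\mathbf w)-ch^2 .$$
Now use $t\le\frac12(1+t^2)$ and Lemma 3.2. If $C_1$ is large and $c_1$ is small, we find
$$|P_h(A^{-1}\mathbf v_h)|\le1+\varepsilon_h-\tfrac c4h^2 .$$
Hence $\tilde u=(1+h^3)u'$ belongs to $K$ and is strictly feasible. ∎

## 4. Examples

We write $\rho=|x|$, $\mathbf e=x/\rho$, $\mathbf e^\perp=(-x_2,x_1)/\rho$ and $B_r=B_r(0)$. In this section $(y_h,\mathbf v_h)=\mathcal G_h(u_h)$. The target $y_0$ is always chosen as follows.

**Lemma 4.1.** *Let $\hat u$ be smooth and feasible for (2.1), and let $\hat y=S\hat u$. Let $q\ge0$ be smooth, with $q=2$ near $\partial\Omega$ and $\hat u=2$ on $\operatorname{supp}q$. Let $\zeta\in L^2(\Omega)$ satisfy $\int\zeta(Su-\hat y)\ge0$ for all $u$ that are feasible for (2.1). Put*
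$$y_0:=\hat y-\zeta+\mathcal A(\hat u-q).$$
*Then, for all $u\in L^2(\Omega)$,*
$$J(u)-J(\hat u)=\int_\Omega\zeta(Su-\hat y)+\int_\Omega q(u-2)+\tfrac12\|Su-\hat y\|^2+\tfrac12\|u-\hat u\|^2 . \tag{4.1}$$
*In particular $\hat u$ solves (2.1). If $\tilde u$ is feasible for (3.3), then*
$$J(\hat u)-J(\tilde u)\le C(\|\hat y-y_h\|+h),\qquad\|\hat y-y_h\|\le C(\|\hat u-u_h\|+h). \tag{4.2}$$

*Proof.* The function $\hat u-q$ has compact support, so expanding $J$ and integrating by parts gives (4.1). By (3.5) and (4.1),
$$J(\tilde u)+Ch\ge J(u_h)\ge J(\hat u)-\|\zeta\|\,\|Su_h-\hat y\|.$$
Both estimates in (4.2) now follow from (3.4). ∎

### 4.1. A rotationally symmetric family

Let $\Omega=B_4$ and $\Omega'=B_3$. Fix a smooth function $\phi$ on $[0,4]$ with $0<\phi\le1$ on $(0,4]$ and
$$\phi(\rho)=\rho\text{ near }0,\qquad\phi=1\text{ on }[1,2],\qquad\phi\le\tfrac12\text{ on }[3,4].$$
Let $\bar m_1,\bar m_2,\bar\chi\in C^\infty(\mathbb R)$ vanish on $(-\infty,1]$ and have the following properties:

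- $\bar m_1'>0$ on $(1,2)$ and $\bar m_1'=0$ elsewhere;
- $\bar m_2'\ge0$ is not identically zero and has compact support in $(3,4)$;
- $\bar\chi$ is supported in $[1,2]$.

For small parameters $\eta>0$ and $\eta'\in[0,\eta]$ put $m_i=\eta\bar m_i$, $m=m_1-m_2$ and $\chi=\eta'\bar\chi$. We regard these as functions of $\rho$ and define
$$\hat y=\int_\rho^4\phi,\qquad k=\frac{\rho^2-m}{\rho\phi},\qquad A=k\big(I-\chi(\mathbf e\otimes\mathbf e^\perp+\mathbf e^\perp\otimes\mathbf e)\big),\qquad a_0=\frac{m_1'}{\hat y}.$$
The coefficients are smooth, and structural constants are uniform for small $\eta,\eta'$. Since $A\nabla\hat y=-\rho^{-1}(\rho^2-m)(\mathbf e-\chi\mathbf e^\perp)$, we have
$$\hat u:=\mathcal A\hat y=2+m_1'\Big(1-\frac1\rho\Big)+\frac{m_2'}\rho\in[2,3].$$
Thus $\hat u$ is feasible for (2.1). We take the function $q$ of Lemma 4.1 with support outside a disc that contains $\operatorname{supp}m_2'$.

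However small $a_0$ is, the constraints conceal a lower bound on the state.

**Lemma 4.2.** *We have $\sigma=0$. If $\zeta\ge0$ is radial and supported in $B_1$, then $\int\zeta(Su-\hat y)\ge0$ for all $u$ that are feasible for (2.1).*

*Proof.* Let $\bar y(\rho)$ be the mean of $y=Su$ over $\partial B_\rho$. The tangential derivative of $y$ has mean zero, so the divergence theorem gives
$$-2\pi\rho k\,\bar y'(\rho)=\int_{B_\rho}(u-a_0y). \tag{4.3}$$
For $1\le\rho\le2$ we have $\rho k=\rho^2-m_1$ and $-\bar y'\le1$. Hence
$$0\le\int_{B_\rho}(u-2)\le2\pi\int_1^\rho m_1'(r)\Big(\frac{r\bar y(r)}{\hat y(r)}-1\Big)dr .$$
Taking $\rho=1$ shows that $u=2$ in $B_1$. Then (4.3) gives $\bar y'(1)=-1$, so $\sigma=0$. Taking $\rho$ slightly larger than $1$ shows that $\bar y(1)\ge\hat y(1)$. Finally, (4.3) implies that $\bar y-\hat y$ is constant on $[0,1]$. ∎

We shall apply Lemma 3.3 to
$$y=y_{\beta,t}:=\int_\rho^4\phi(r)\Big(1-\frac{\beta m_1(r)+tm_2(r)}{r^2-m(r)}\Big)dr,\qquad0<\beta\le1,\quad|t|\le1 .$$
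With $\tilde m=m+\beta m_1+tm_2$ one computes
$$\mathbf w=\frac{\tilde m}\rho\mathbf e+\frac{\rho^2-\tilde m}\rho\chi\mathbf e^\perp,\qquad\mathcal Ay=2+m_1'\Big(\frac y{\hat y}-\frac{1+\beta}\rho\Big)+(1-t)\frac{m_2'}\rho .$$
For small $\eta$, the bounds $\|y\|_{C^4}\le L$ and $\mathcal Ay\le3$ and condition (ii) hold uniformly in all parameters. For (ii), note that $|\nabla^2y|\ge|\nabla y|/\rho$. In particular, $c_1$ and $C_1$ do not depend on $\eta,\eta',\beta,t$.

Put $\mu=\int_3^4\phi m_2/(r^2-m)\,dr>0$. In $B_3$ we have
$$\hat y-\mu t-\beta\le y\le\hat y-\mu t,\qquad|\nabla y|\le1-\tfrac19\beta m_1 . \tag{4.4}$$
Consequently (i) holds provided that
$$m_1'\Big(\frac{\rho-1}2-\beta-\frac{\mu t+\beta+C_1\sqrt h}{\hat y}\Big)\ge-h^3\qquad\text{for }1\le\rho\le2. \tag{4.5}$$

We turn to (iii). Since $m_1$ is nondecreasing, the Landau–Kolmogorov inequality on $(-\infty,\rho]$, applied with the eighth derivative, gives $m_1+m_1'+|m_1''|\le Cm_1^{3/4}$. By Young's inequality,
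$$Chm_1^{3/4}\le\tfrac1{18}\beta m_1+C'h^4\beta^{-3}.$$
Also $\|\mathbf w\|_{C^3}\le C\eta$. Once $\bar m_1,\bar m_2,\bar\chi$ are chosen, we fix $\eta$ so small that $C_1\|\mathbf w\|_{C^3}\le c_1/4$. Then, in $B_3$,
$$|\nabla y|+C_1E_h(\mathbf w)\le1-\frac{\beta m_1}{18}+\frac{c_1}4h^2+\frac{Ch^4}{\beta^3}+C\big(h|\chi|+h|\chi'|+h^2|\log h|\,|\chi''|\big), \tag{4.6}$$
with $C$ independent of $\eta',\beta,t$.

### 4.2. Failure of convergence

We use the following property of a family of meshes.

**(T)** There are a disc $U$ centred on $\partial B_1$ and a number $\theta>0$, both independent of $h$, such that the unit tangent $\mathbf t_E$ of every edge $E$ satisfies $|\mathbf t_E\cdot\mathbf e|\ge\theta$ on $E\cap U$.

This holds if, near some arc of $\partial B_1$, the edges of the whole family have only finitely many directions. An example is a family obtained there by uniform refinement of a fixed mesh.

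**Theorem 4.3.** *Let $\kappa$ and $\gamma\in(1,2]$ be given. There are smooth data $A,a_0,y_0$ on $\bar B_4$ with $\sigma=0$ and the following properties. The solution $\hat u$ is smooth and minimizes $J$ over all of $K$. If*
$$h^\gamma\le h^2+\varepsilon_h\le Mh^\gamma$$
*for some constant $M$, then (3.3) is strictly feasible for small $h$. If in addition (T) holds, then*
$$\liminf_{h\to0}\|\hat y-y_h\|>0,\qquad\liminf_{h\to0}\|\hat u-u_h\|>0 .$$
*The choice $\gamma=2$ covers the unrelaxed method.*

*Proof.* Write $s=\rho-1$, $n(s)=\exp(-1/s)$ and $p=\gamma/(\gamma-1)$. In Section 4.1 choose
$$\bar m_1=n^p,\qquad\bar\chi'=n\qquad\text{for }0<s\le\tfrac12 ,$$
and take $\zeta=0$ in Lemma 4.1. By (4.1), $\hat u$ minimizes $J$ over $K$.

*Step 1: feasibility.* Let $t=-1$, and fix $\beta>0$ so small that the bracket in (4.5) is nonnegative for small $h$. We have
$$|\bar\chi|+|\bar\chi'|\le C\bar m_1^{1/p},\qquad|\bar\chi''|\le C\bar m_1^{1/(2p)}.$$
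By Young's inequality, the last term of (4.6) is at most $C\eta'(h^\gamma+\bar m_1)$. Fix $\eta'\in(0,\eta]$ with $C\eta'\le\min(c_1/4,\beta\eta/18)$. Then (iii) holds, and Lemma 3.3 applies.

*Step 2: choice of an annulus.* By (4.2) it remains to bound the state error from below. Suppose that $\|\hat y-y_h\|\to0$ along a sequence $h\to0$. By compactness $Su_h\to\hat y$ in $C^1(\bar\Omega)$. Then (3.4) and (3.6) show that
$$\mathbf z:=\mathbf v_h-A\nabla\hat y\to0\quad\text{and}\quad y_h\to\hat y\qquad\text{uniformly.}$$

Put $\nu=h^{\gamma-1}\ge h$ and fix $\Lambda\ge1$. Define $s_h$ by $n(s_h)=\Lambda\nu$, and let
$$\ell=s_h^2,\qquad\rho_j=1+s_h+j\ell,\qquad Z_j=\{\rho_{-j}<\rho<\rho_j\}.$$
The width $\ell$ is comparable to $|\log h|^{-2}$. Below, constants are independent of $\Lambda$, whereas the symbol $o(\cdot)$ and the required smallness of $h$ refer to fixed $\Lambda$.

On $Z_5$ the function $n$ is comparable to $\Lambda\nu$. Since $\nu^p=h\nu$ and $0\le\bar\chi\le s^2n$ for $0<s\le\frac12$, we have in $B_{\rho_5}$
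$$m_1\le C\Lambda^ph\nu,\qquad m_1+m_1'+|m_1''|=o(\nu),\qquad0\le\chi\le C\Lambda\nu\ell=o(\nu). \tag{4.7}$$

Let $g=P_hu_h-2\in[0,2]$ and $G(\rho)=\int_{B_\rho}g$. By (3.2),
$$\operatorname{div}\mathbf z=-g+y_h(P_ha_0-a_0)+m_1'\Big(\frac{y_h}{\hat y}-\frac1\rho\Big)\quad\text{in }B_2 .$$
The last bracket tends to zero uniformly for $1\le\rho\le\rho_4$. Hence (4.7) yields
$$\int_{\partial B_\rho}\mathbf z\cdot\mathbf e=-G(\rho)+o(h\nu)\qquad\text{uniformly for }\rho\le\rho_4. \tag{4.8}$$

Next let $\varphi\in C_c^\infty(B_2)$, with piecewise linear interpolant $I_h\varphi$. By (3.1), $A^{-1}\mathbf z$ is orthogonal to $\operatorname{curl}I_h\varphi$. If $N_\varphi$ is the union of the elements that meet $\operatorname{supp}\nabla\varphi$, it follows that
$$\Big|\int_\Omega A^{-1}\mathbf z\cdot\operatorname{curl}\varphi\Big|\le Ch\|\nabla^2\varphi\|_\infty\int_{N_\varphi}|\mathbf z| . \tag{4.9}$$

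*Step 3: a pointwise form of the constraint.* On $Z_5$ define
$$\tilde{\mathbf e}=kA^{-1}\mathbf e=\frac{\mathbf e+\chi\mathbf e^\perp}{1-\chi^2},\qquad\psi=\mathbf z\cdot\tilde{\mathbf e},\qquad\tilde{\mathbf z}=\mathbf z+k\chi\mathbf e^\perp=\mathbf v_h+x-\frac{m_1}\rho\mathbf e .$$
Inside an element, $\nabla(\mathbf v_h+x)=\frac12(y_hP_ha_0-g)I$. Furthermore $\psi=\tilde{\mathbf z}\cdot\tilde{\mathbf e}-k\chi^2/(1-\chi^2)$. On each element that meets $Z_4$ we therefore have
$$|\nabla\mathbf z|\le C,\qquad|\nabla\tilde{\mathbf z}|\le C(g+\nu),\qquad|\nabla\psi|\le C(g+\nu+|\mathbf z|). \tag{4.10}$$

On such an element $\nabla\hat y=-\mathbf e$ and $|P_h\mathbf e|\ge1-Ch^2$. With $\xi=P_h(A^{-1}\mathbf z)$ the constraint reads $|\xi-P_h\mathbf e|\le1+\varepsilon_h$, and so
$$|\xi|^2\le2\,\xi\cdot P_h\mathbf e+Ch\nu .$$
By (4.10) we have $|\mathbf z|\le C(|\xi|+h)$ and
$$\xi\cdot P_h\mathbf e=P_h(\psi/k)+O(h^2)=\psi/k+O\big(h(g+\nu+|\mathbf z|)\big).$$
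After absorbing the term $h|\mathbf z|$ we obtain $c|\mathbf z|^2\le\psi+Ch(g+\nu)$. This also bounds the negative part of $\psi$, so that
$$c|\mathbf z|^2+|\psi|\le2\psi+Ch(g+\nu)\qquad\text{in }Z_4. \tag{4.11}$$

*Step 4: integral bounds.* Fix a nonnegative $\vartheta\in C_c^\infty(-4,4)$ and put $\vartheta_h=\vartheta((s-s_h)/\ell)$. Since $A\mathbf e=k(\mathbf e-\chi\mathbf e^\perp)$,
$$\psi=\mathbf z\cdot\mathbf e+k\chi\mathbf e^\perp\cdot A^{-1}\mathbf z .$$
The field $\vartheta_hk\chi\mathbf e^\perp$ is the curl of a radial function $\varphi\in C_c^\infty(B_2)$, and $|\nabla^2\varphi|\le C\Lambda\nu$ by (4.7). By (4.9) and $\|\mathbf z\|_\infty\to0$, the second summand contributes $o(h\nu\ell)$ to $\int\vartheta_h\psi$. Combining (4.8) and (4.11), we find
$$\int_\Omega\vartheta_h\big(|\mathbf z|^2+|\psi|\big)+\int_1^2\vartheta_hG\,d\rho\le Ch\Big(\int_\Omega\vartheta_hg+\nu\ell\Big). \tag{4.12}$$

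The function $G$ is nondecreasing and bounded. Taking $\vartheta\not\equiv0$ with support in $(j,j+1)$ gives
$$G(\rho_j)\le Ch\big(\ell^{-1}G(\rho_{j+1})+\nu\big),\qquad j=2,3.$$
Thus $G(\rho_2)\le C(h^2\ell^{-2}+h\nu)\le\nu\ell$. Now apply (4.12) with $\vartheta$ supported in $(-2,2)$ and equal to one on $[-1,1]$. Using the Cauchy–Schwarz inequality and $h\le\nu$, we get
$$\int_{Z_1}\big(h^{-1}|\psi|+|\mathbf z|+g\big)\le C\nu\ell . \tag{4.13}$$

*Step 5: locking.* The normal component of $\mathbf v_h$ is continuous across an edge $E$, so the jump $[\tilde{\mathbf z}]=[\mathbf z]$ is parallel to $\mathbf t_E$. Since $\tilde{\mathbf e}-\mathbf e\to0$ uniformly on $Z_1$, condition (T) implies $|[\tilde{\mathbf z}]|\le C|[\psi]|$ on $E\cap U\cap Z_1$. We apply the trace inequality
$$\int_{\partial T}|\psi|\le C\int_T\big(h^{-1}|\psi|+|\nabla\psi|\big)$$
on the elements $T$ that meet $Z_{1/2}\cap U$. Together with (4.7), (4.10) and (4.13) it yields
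$$\|\tilde{\mathbf z}\|_{BV(Z_{1/2}\cap U)}\le C\nu\ell . \tag{4.14}$$

Choose $\varphi\in C_c^\infty(Z_{1/2}\cap U)$ with $0\le\varphi\le1$, $\int\varphi\ge c\ell$ and $|\nabla^2\varphi|\le C\ell^{-2}$. On $Z_1$,
$$\operatorname{rot}\big(A^{-1}(\tilde{\mathbf z}-\mathbf z)\big)=\frac1\rho\Big(\frac{\rho\chi}{1-\chi^2}\Big)'\ge\chi'\ge c\Lambda\nu .$$
Multiply by $\varphi$, integrate by parts, and use (4.14), (4.9) and (4.13):
$$c\Lambda\nu\ell\le\Big|\int A^{-1}\tilde{\mathbf z}\cdot\operatorname{curl}\varphi\Big|+\Big|\int A^{-1}\mathbf z\cdot\operatorname{curl}\varphi\Big|\le C(1+h\ell^{-2})\,\nu\ell .$$
Letting $h\to0$ gives $c\Lambda\le C$, which is false for large $\Lambda$. ∎

Hence the relaxation in Theorem 3.1(b) cannot be reduced to $h^\gamma$ with $\gamma>1$, even when the discrete problems remain feasible. The same example shows that the restriction on $\sigma$ in Theorem 3.1(a) has the correct power of $h$.

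**Corollary 4.4.** *Let $\gamma>1$ and let the meshes on $B_4$ satisfy (T). There are smooth data $A,a_0,y_0$ and a constant $c>0$ such that the following holds for small $h$. Problem (2.1) with $\delta=1+h^\gamma$ has the margin $\sigma=h^\gamma$, and its solution $\hat u$ is smooth and independent of $h$. Its unrelaxed discretization on $\mathcal T_h$ is strictly feasible, and $\|\hat u-u_h\|\ge c$, $\|\hat y-y_h\|\ge c$.*

*Proof.* Take the data of Theorem 4.3 for the exponent $\min(\gamma,2)$. Since $\hat u$ minimizes $J$ over $K$, it solves (2.1) for every $\delta\ge1$. The discrete problem in question is (3.3) with $\delta=1$ and $\varepsilon_h=h^\gamma$. ∎

### 4.3. Arbitrarily slow convergence

We next show that no rate can be added to Theorem 3.1(b).

**Theorem 4.5.** *Let $\kappa$ be given, and let $\omega(h)\to0$ as $h\to0$. There are smooth data on $\bar B_4$, with $A$ scalar, $\sigma=0$ and a smooth solution $\hat u$, such that the following holds for all meshes with constant $\kappa$ and all choices $\varepsilon_h\in[0,1]$. For small $h$, problem (3.3) is strictly feasible and*
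$$\|\hat u-u_h\|\ge\omega(h),\qquad\|\hat y-y_h\|\ge\omega(h).$$
*If $\varepsilon_h\to0$, both errors nevertheless tend to zero.*

*Proof.* After enlarging $\omega$ near zero, we may assume that it is an increasing homeomorphism of $[0,1]$ with $\omega(h)\ge\sqrt h$. In Section 4.1 take $\bar\chi=0$ and choose $\bar m_1$ with
$$0<\bar m_1'(1+s)\le\big(\omega^{-1}(s^4)\big)^3,\qquad0<s<1 .$$
Such a derivative is obtained by summing bump functions with rapidly decreasing weights. Then
$$m_1'(\rho)\le h^3\qquad\text{if }\rho-1\le\omega(h)^{1/4}. \tag{4.15}$$
Let $\zeta\in C_c^\infty(B_1)$ be radial and nonnegative with $\int\zeta=1$. By Lemma 4.2 we may define $y_0$ as in Lemma 4.1.

Consider $y_{\beta,t}$ with $\beta=\sqrt h$ and $0\le t\le\omega(h)^{1/2}$. Condition (iii) follows from (4.6), since $h^4\beta^{-3}=h^{5/2}$. The bracket in (4.5) is at least $\frac12(\rho-1)-C\omega(h)^{1/2}$. For small $h$ it exceeds $-1$, and it is negative only where (4.15) applies. Thus (i) holds as well. Lemma 3.3 provides strictly feasible controls
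$$\tilde u_t=\mathcal Ay_{\beta,t}+O(\sqrt h).$$

As $\tilde u_0\to\hat u$, Theorem 3.1(b) gives convergence when $\varepsilon_h\to0$. On the other hand, $\mathcal Ay_{\beta,t}=2$ on $\operatorname{supp}q$. For $t=\omega(h)^{1/2}$ we therefore obtain from (4.1) and (4.4)
$$J(\tilde u_t)-J(\hat u)\le-\mu t+C(t^2+\sqrt h)\le-\tfrac\mu2\,\omega(h)^{1/2}.$$
By (4.2) both errors are at least $c\,\omega(h)^{1/2}$, which exceeds $\omega(h)$ for small $h$. ∎

### 4.4. Analytic coefficients

The preceding examples use coefficients that vanish to infinite order. Algebraic convergence can fail without this feature. In the next example the cause is a cusp of the active set.

Let
$$F=(\rho^2-1)^3+x_2^2,\qquad D=\{F<0\},\qquad\Gamma=\{F=0\}.$$
Since $x\cdot\nabla F=6\rho^2(\rho^2-1)^2+2x_2^2$, the polynomial $F$ increases strictly along rays. Hence $D$ is star-shaped with boundary $\Gamma$. It satisfies $\bar B_{1/4}\subset D\subset B_1$ and has cusps at $(\pm1,0)$. For a small fixed $\eta>0$ define on $\bar B_4$
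$$Y=(\rho^2-\eta F^3)^{1/2},\qquad d_1=1-9\eta F^2(\rho^2-1)^2,\qquad d_2=d_1-3\eta F^2,$$
and put
$$\Omega=\{x\in B_4\mid Y<3\},\qquad A=Y\operatorname{diag}(1/d_1,1/d_2),\qquad a_0=0. \tag{4.16}$$
The function $Y^2$ is positive and $C^2$-close to $\rho^2$. So $A$ is analytic, and $\Omega\supset\bar B_2$ is convex with analytic boundary.

**Theorem 4.6.** *For the data (4.16) we have $\sigma=0$, and there is a Lipschitz target $y_0$ for which $\hat u\equiv2$ solves (2.1) and the following holds. For every quasi-uniform family of meshes and all choices $\varepsilon_h\in[0,1]$, problem (3.3) is strictly feasible for small $h$, and*
$$\|\hat u-u_h\|\ge c|\log h|^{-153},\qquad\|\hat y-y_h\|\ge c|\log h|^{-153}.$$
*If $\varepsilon_h\to0$, both errors tend to zero.*

We do not claim that the exponent is sharp.

*Proof. Step 1: the exact state.* Let $\hat y=3-Y$. We have
$$Y\nabla Y=x-\tfrac32\eta F^2\nabla F=(d_1x_1,d_2x_2),$$
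so $A\nabla\hat y=-x$ and $\mathcal A\hat y=2$. Furthermore
$$Y^2(1-|\nabla Y|^2)=\eta F^2\Big((17\rho^2+1)(\rho^2-1)^2+5x_2^2-\tfrac94\eta F^2|\nabla F|^2\Big).$$
On $B_4$ the sum of the first two terms in the bracket dominates a multiple of $|F|+|\nabla F|^2$. For small $\eta$ it follows that
$$|\nabla\hat y|\le1-c|F|^3\quad\text{in }\Omega. \tag{4.17}$$
On $\Gamma$ we have $\nabla\hat y=-\mathbf e$ and $\nabla^2\hat y=-\nabla^2\rho\ne0$. Let $\Omega'\subset B_2$ be a small neighbourhood of $\Gamma$. Then condition (ii) of Lemma 3.3 holds for all functions that are $C^2$-close to $\hat y$. In particular the lemma applies to $\hat y$ itself, for which $\mathbf w=0$.

*Step 2: every feasible control equals $2$ in $D$.* Let $u$ be feasible for (2.1), and put $f=Su-\hat y$. Then $\mathcal Af\ge0$, and $\mathbf e\cdot\nabla f\ge0$ on $\Gamma$. For large $N$ the function $\Psi=-\exp(-N\rho^2)$ satisfies $\mathcal A\Psi\ge0$ outside $B_{1/4}$.

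For $\tau>0$, the minimum of $f+\tau\Psi$ over $\bar D\setminus B_{1/4}$ is not attained on $\Gamma$, because the function decreases when one moves radially inwards from $\Gamma$. By the maximum principle it is attained on $\partial B_{1/4}$. Letting $\tau\to0$, we see that $f$ attains its minimum over $\bar D$ at an interior point. So $f$ is constant in $D$. This shows that $u=2$ in $D$ and that $\sigma=0$.

*Step 3: a supersolution and the target.* The critical points of $F$ are $0$ and $(\pm1,0)$, and $\operatorname{div}(A\nabla F)>0$ at each of them. For large $N$ the function $Q=\exp(NF)-1$ therefore satisfies $\operatorname{div}(A\nabla Q)\ge c>0$ on $\bar\Omega$.

Let $W_1=C_2-Q_+^5$, with $C_2$ so large that $W_1\ge1$. Let $W_2$ be a multiple of the Green function of $\mathcal A$ with pole $0$, so large that $W_2\ge W_1+1$ on $\bar B_2$. Choose a smooth convex function $\Phi$ with $\Phi(t)=|t|$ for $|t|\ge\frac12$, and put
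$$W=\tfrac12\big(W_1+W_2-\Phi(W_1-W_2)\big).$$
This is a concave, nondecreasing function of two supersolutions. It equals $W_1$ in $B_2$ and $W_2$ near $\partial\Omega$. Thus $W\in C^4(\bar\Omega)$, $W=0$ on $\partial\Omega$, and $\mathcal AW\ge0$, with equality in $D$ and near $\partial\Omega$. Moreover,
$$\mathcal AW\ge cF_+^4,\qquad|\nabla W|+|\nabla^2W|\le C|F|^3\qquad\text{in }B_2. \tag{4.18}$$

In Lemma 4.1 take $q$ with support outside $B_2\cup\operatorname{supp}\mathcal AW$, and let $\zeta=-\mathcal A(F_-^3)$, where $F_-=\max(-F,0)$. This function is Lipschitz, and
$$\int_\Omega\zeta(Su-\hat y)=-\int_DF_-^3(u-2). \tag{4.19}$$
By Step 2 the right-hand side vanishes for feasible $u$. Hence $\hat u\equiv2$ solves (2.1). Strict feasibility and convergence follow from Step 1 and Theorem 3.1(b).

*Step 4: a perturbation that enters the cusp.* Put
$$s=(32|\log h|)^{-2},\qquad\ell=8s^{3/2},$$
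so that $\exp(-s/\ell)=h^4$. Fix smooth functions $f_0,f_1,f_2$ on $\mathbb R$ such that

- $f_0(t)=0$ for $t\le0$ and $f_0(t)=1$ for $t\ge\frac12$;
- $f_1(t)=\exp t$ for $t\le1$ and $f_1(t)=0$ for $t\ge2$;
- $f_2(t)=1-t^2$ for $|t|\le\frac12$ and $f_2(t)=0$ for $|t|\ge1$.

Define
$$V=\ell^{15}f_0(x_1)\,f_1\Big(\frac{x_1-1}\ell\Big)f_2\Big(\frac{x_2}\ell\Big),\qquad\tau=\ell^{26},\qquad y=\hat y+\tau(W+V).$$
Then $\|V\|_{C^4}\le C$ and $\operatorname{supp}V\subset B_2$. We divide this support into three parts.

In the *tail* $\{x_1<1-s\}$ we have $|\nabla V|+|\nabla^2V|\le Ch^4$.

In the *core* $\{1-s\le x_1\le1+\ell,\ |x_2|\le\ell/2\}$ we have $A\to I$ and $\nabla\hat y\to(-1,0)$ as $h\to0$. With $X=\exp((x_1-1)/\ell)$, direct differentiation gives
$$\mathcal AV\ge\tfrac12\ell^{13}X,\qquad|\nabla\hat y+\tau\nabla V|\le|\nabla\hat y|-\tfrac12\tau\ell^{14}X,\qquad|\nabla V|+|\nabla^2V|\le C\ell^{13}X. \tag{4.20}$$

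In the *remainder*, either $x_1\ge1+\ell$, or $|x_2|\ge\ell/2$ and $\rho^2-1\ge-2s$. In both cases $F\ge\ell^3$. Hence $|\nabla V|+|\nabla^2V|\le C\ell^{13}\le C\ell F^4$ there.

These estimates and (4.18) show that $\mathcal A(W+V)\ge-Ch^4$ in $\Omega$, which gives (i). For (iii) note that $\mathbf w=\tau A\nabla(W+V)$, so the last two terms of $E_h(\mathbf w)$ are $O(\tau h^2|\log h|)=o(h^2)$. The remaining contributions to the left-hand side of (iii) are handled as follows.

- Those of $W$, and of $V$ in the remainder, are at most $C\tau|F|^3$. They are absorbed by (4.17).
- That of $V$ in the tail is $O(h^4)$.
- In the core, $V$ contributes at most $Ch\tau\ell^{13}X$ to $E_h(\mathbf w)$. This is absorbed by (4.20), because $h/\ell\to0$.

Lemma 3.3 therefore yields a control $\tilde u=\mathcal Ay+O(\sqrt h)$ that is feasible for (3.3).

*Step 5: the gain in the objective.* The set $D$ does not meet the remainder. The rectangle $1-2\ell<x_1<1-\ell$, $|x_2|<\frac12\ell^{3/2}$ lies in the core, and on it $F_-\ge\frac34\ell^3$ and $X\ge\exp(-2)$. Consequently
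$$\int_DF_-^3\,\mathcal A(W+V)\ge c\,\ell^{9}\,\ell^{13}\,\ell^{5/2}-Ch^4\ge\ell^{25}.$$
By (4.1) and (4.19),
$$J(\tilde u)-J(\hat u)\le-\tau\ell^{25}+C(\tau^2+\sqrt h)\le-\tfrac12\ell^{51}.$$
Since $\ell$ is a constant multiple of $|\log h|^{-3}$, the theorem follows from (4.2). ∎
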